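# The price of nonconvex regularizers in the robust Gaussian graphical model with missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust Gaussian graphical model copes with an indefinite covariance estimate by confining the precision matrix to a Frobenius ball. It was proposed partly as a basis for nonconvex regularizers such as SCAD and MCP. We ask whether these regularizers improve its global solution, and prove that in high dimensions they make it worse. At the usual penalty level and any fixed positive missing rate, the solution is inconsistent for every radius. With $n$ variables, $m$ samples and degree $d$, the $\ell_1$ model has symmetrized Kullback–Leibler loss $O(r)$ per variable, where $r=d\log n/m$. For $n\ge m^{2+c}$, the best tuning of the nonconvex model gives exactly the order $r^{2/3}$. With a Schatten $q$-ball the exponent is $(2q-2)/(2q-1)$.

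**Keywords** Missing data · Gaussian graphical model · Folded concave penalty · Side constraint

## 1 Introduction

Suppose that $\xi_1,\dots,\xi_m\in\mathbb R^n$ are i.i.d. Gaussian vectors with covariance $\Sigma$ and sparse precision matrix $\Omega=\Sigma^{-1}$. The entry $\xi_{ki}$ is observed when $\delta_{ki}=1$, where the $\delta_{ki}$ are i.i.d. Bernoulli($\pi$) and independent of the samples. The inverse probability weighting (IPW) estimator of Kolar and Xing (2012) is

$$\hat s_{ij}=\frac{\sum_k\delta_{ki}\delta_{kj}(\xi_{ki}-\bar\xi_i)(\xi_{kj}-\bar\xi_j)}{\sum_k\delta_{ki}\delta_{kj}},$$

where $\bar\xi_i$ is the mean of the observed values of variable $i$. This matrix can be indefinite, and then the graphical lasso can be unbounded below. Zhang and Yang (2023) therefore proposed the robust Gaussian graphical model

$$\min_{x\succ0,\ \|x\|\le\alpha}\ -\log\det x+\langle\hat s,x\rangle+\lambda\|x\|_{1,\rm off},\tag{1.1}$$

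with $\|\cdot\|$ the Frobenius norm. One of their stated aims is to prepare for SCAD (Fan and Li 2001) and MCP (Zhang 2010), which they expect to perform better.

In this paper, we study that nonconvex model and allow any Schatten ball of integer order $q\ge2$:

$$\min_{x\succ0,\ \operatorname{tr}x^q\le\alpha^q}\ F(x):=-\log\det x+\langle\hat s,x\rangle+p(x),\qquad p(x):=\lambda^2\sum_{i\ne j}\rho(|x_{ij}|/\lambda).\tag{1.2}$$

Here $\rho$ is concave, nondecreasing, bounded and $C^1$ on $[0,\infty)$, with $\rho(0)=0$ and $\rho'(0)=1$. This covers SCAD and MCP with any fixed shape parameter. A *solution* always means a global minimizer.

The ball guarantees that a solution exists. *Does it also make the solution a good estimator?* Let $d$ bound the degree of the graph, and put

$$\varepsilon=\sqrt{\log n/m},\qquad r=d\varepsilon^2.$$

When $n$ is polynomially larger than $m$, our answers are as follows.

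- *Inconsistency.* If $\lambda=O(\varepsilon)$, every solution is inconsistent, for every radius and every well-conditioned $\Sigma$. If a sparse $\Omega$ is feasible, the F1-score tends to zero (Corollary 3.1).
- *Exact rate.* For $n\ge m^{2+c}$, the worst-case loss under the best tuning is of order $r^{(2q-2)/(2q-1)}$. The lower bound holds even if $(\lambda,\alpha)$ is chosen using both the data and $\Omega$ (Theorem 3.3).
- *Cause.* Model (1.1) attains the rate $r$, and so does (1.2) with a spectral ball. With complete data, (1.2) with the Frobenius ball is consistent (Sect. 4).

Earlier theory for these regularizers is largely positive. Good local solutions exist and can be computed (Lam and Fan 2009; Fan et al. 2014), and in linear regression the global solution is accurate (Zhang and Zhang 2012). Loh and Wainwright (2015, 2017) control all stationary points under $\ell_1$-type or spectral side constraints. The closest work is Fan et al. (2019). They explain why an indefinite input makes a side constraint necessary, and observe in simulations that MCP is sensitive to the missing rate and to the radius. We know of no earlier lower bound for (1.2), and of no result showing that the norm in the side constraint determines the exponent of the rate.

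Sect. 2 collects the tools, and Sect. 3 proves the main results. Sect. 4 treats three neighbouring models, and Sect. 5 concludes. Two longer proofs are in the Appendix.

We write $\|x\|_1$, $\|x\|_\infty$ and $\|x\|_0$ for the entrywise norms and the number of nonzero entries. The spectral and nuclear norms are $\|x\|_{\rm op}$ and $\|x\|_*$. Throughout, $G=\hat s-\Sigma$ and $h=x-\Omega$.

## 2 Tools and definitions

Fix $\pi\in(0,1)$, $K\ge2$, $\kappa\in(0,1/3)$, $q$ and $\rho$. Positive constants $c,C$ depend only on these unless a subscript shows otherwise. The constants $C_0,C_1,C_2$ are fixed and sufficiently large. We let $n\to\infty$ with

$$\log^2n=o(m),\qquad m\le n^{1-2\kappa},\qquad 1\le d=o(\varepsilon^{-4/5}).\tag{2.1}$$

The eigenvalues of $\Omega$ always lie in $[1/K,K]$. The class $\mathcal G_d$ consists of those $\Omega$ with at most $d$ off-diagonal nonzeros per row. "With high probability" (w.h.p.) means with probability tending to one, uniformly in $\Omega$. Put

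$$\ell=2\lceil mn^\kappa\rceil,\qquad \nu=\min\{1,\varepsilon^2/\lambda^2\}.$$

By (2.1), the quantities $r$, $d\varepsilon$ and $\ell/n$ tend to zero.

### 2.1 The regularizer and the constraint

The regularizer $p$ is subadditive, and $c\min(t,1)\le\rho(t)\le C\min(t,1)$. Fix $t_0>0$ such that $\rho'\ge1/2$ on $[0,t_0]$.

**Lemma 2.1** *Let $x$ solve (1.2). There are $\mu\ge0$ and a symmetric matrix $Z$ with zero diagonal such that*

$$x^{-1}=\hat s+Z+\mu x^{q-1},\qquad \mu(\operatorname{tr}x^q-\alpha^q)=0.\tag{2.2}$$

*Here $\|Z\|_\infty\le\lambda$, and $Z_{ij}=\lambda\rho'(|x_{ij}|/\lambda)\operatorname{sgn}x_{ij}$ at the nonzero off-diagonal entries of $x$. Moreover,*

$$F((1-\eta)x)\le F(x)+\eta\mu\alpha^q+n\eta^2\qquad(0\le\eta\le1/2).\tag{2.3}$$

*Proof* Replace each $\rho$ by its tangent at $|x_{ij}|/\lambda$, as in Zou and Li (2008). This gives a convex majorant of $F$ that is also minimized at $x$, and (2.2) is its KKT condition. The same majorant, with $-\log(1-\eta)\le\eta+\eta^2$, gives

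$$F((1-\eta)x)-F(x)\le\eta(n-\langle\hat s+Z,x\rangle)+n\eta^2.$$

By (2.2), $n-\langle\hat s+Z,x\rangle=\mu\alpha^q$. □

**Lemma 2.2** *Let $y\succeq0$, $\theta\ge0$ and $0\preceq D\preceq P$, where $P$ is an orthogonal projection. Then*

$$\operatorname{tr}(y+\theta D)^q\le\operatorname{tr}y^q+2^q\big(\theta\operatorname{tr}(Py^{q-1})+\theta^q\operatorname{tr}P\big).$$

*Proof* By monotonicity of eigenvalues we may take $D=P$. Expand the power. A word with $a$ factors $y$, where $1\le a<q$, has trace $\operatorname{tr}\prod_i(Py^{a_i}P)$ with $a_i\ge1$ and $\sum a_i=a$. Jensen's inequality in an eigenbasis of $Py^{a_i}P$ gives $\operatorname{tr}(Py^{a_i}P)^{a/a_i}\le\operatorname{tr}(Py^a)$. Hölder's inequality therefore bounds the trace of the word by $\operatorname{tr}(Py^a)$. Finally, $\theta^{q-a}y^a\preceq\theta y^{q-1}+\theta^qI$ for $0\le a<q$. □

### 2.2 Loss functions

For $x\succ0$, let $e_i$ be the eigenvalues of $\Sigma^{1/2}x\Sigma^{1/2}$, and define

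$$B=\sum_i(e_i-1-\log e_i),\qquad J=\sum_i(e_i+e_i^{-1}-2)=\langle\Sigma-x^{-1},x-\Omega\rangle.$$

Thus $J/2$ is the sum of the two Kullback–Leibler divergences between the true and fitted centred laws, and $B\le J$. We measure error by the symmetrized Stein loss $J/n$, as do Soloff et al. (2020).

**Lemma 2.3** *For every symmetric $M$,*

$$|\langle M,h\rangle|\le C(\|M\|\sqrt B+\|M\|_{\rm op}B),\qquad |\langle M,x^{-1}-\Sigma\rangle|\le C(\|M\|\sqrt J+\|M\|_{\rm op}J).$$

*In particular, $\|h\|_*\le C(\sqrt{nB}+B)$.*

*Proof* For $t>0$,

$$t-1-\log t\ge\frac{(t-1)^2}{2\max(t,1)}.\tag{2.4}$$

Split $\Sigma^{1/2}h\Sigma^{1/2}$ according to $e_i\le2$ or $e_i>2$. The first part has squared Frobenius norm at most $CB$, and the second has nuclear norm at most $CB$. This proves the first bound. For the second, use the eigenvalues $1/e_i$. □

### 2.3 Sparse negative directions of the IPW estimator

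Since $\hat s$ is translation invariant, we take the samples to have mean zero. Let $\Gamma_{ij}=(m\pi)^{-1}\sum_k\delta_{ki}\delta_{kj}\xi_{ki}\xi_{kj}$.

**Lemma 2.4** *W.h.p., $\|G\|_\infty\le C\varepsilon$, and $|\hat s_{ij}-\Gamma_{ij}/\pi|\le C(\varepsilon|\Sigma_{ij}|+\varepsilon^2)$ for all $i\ne j$. This also holds for $\pi=1$.*

*Proof* By Bernstein's inequality, the averages over $k$ of $\delta_{ki}\delta_{kj}$, $\delta_{ki}\delta_{kj}\xi_{ki}$ and $\delta_{ki}\delta_{kj}\xi_{ki}\xi_{kj}$ are all within $C\varepsilon$ of their means. The numerator of $\hat s_{ij}$ is therefore $m(\pi\Gamma_{ij}+O(\varepsilon^2))$. The denominator is $m(\pi^2+O(\varepsilon))$ for $i\ne j$ and $m(\pi+O(\varepsilon))$ for $i=j$. □

The next result is the main probabilistic ingredient.

**Proposition 2.1** *W.h.p. there are at least $n/(2\ell)$ disjoint index sets of size $\ell$, with coordinate projections $P_b$, and matrices $D_b$ such that*

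$$0\preceq D_b\preceq P_b,\qquad\|D_b\|_0\le C\ell/\varepsilon^2,\qquad\langle\hat s,D_b\rangle\le-c\ell.$$

*Proof* See Appendix 6.1. □

The sparsity here, $O(m/\log n)$ entries per row on average, is optimal. Indeed, $\langle\hat s,D\rangle\ge-C\varepsilon\sqrt{\ell\|D\|_0}$ whenever $0\preceq D\preceq P_b$.

Because $\rho$ is bounded, $p(\theta D_b)\le C\ell/\nu$ for every $\theta$. Also, adding $\theta D_b$ cannot decrease the determinant. Hence, for some $c_2>0$,

$$F(y+\theta D_b)\le F(y)-c_2\theta\ell\qquad\text{for all }y\succ0,\ \theta\ge C_2/\nu.\tag{2.5}$$

## 3 Error analysis

All arguments in this section are deterministic on the events of Lemma 2.4 and Proposition 2.1. Each conclusion therefore holds w.h.p. simultaneously for all the stated pairs $(\lambda,\alpha)$ and all solutions.

### 3.1 Inflation of the fitted variances

By (2.5), any spare room in the ball can be used to lower the objective. The multiplier $\mu$ must be large enough to make this unprofitable, and a large multiplier biases the whole estimate.

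**Theorem 3.1** *Let $\alpha>0$, and let $\lambda>0$ satisfy $\nu^{2q-1}\ge C_1\ell/n$. Every solution of (1.2) lies on the boundary of the ball and satisfies*

$$\operatorname{tr}(x^{-1}-\hat s)\ge cn\nu^{q-1}.\tag{3.1}$$

*If also $\nu^{q-1}\ge C\varepsilon$, then $J\ge cn\nu^{2q-2}$. No sparsity of $\Omega$ is required.*

*Proof* Put $\omega=\operatorname{tr}(x^{q-1})/n$. By (2.2), the left side of (3.1) equals $n\mu\omega$. Thus (3.1) implies $\mu>0$, and so the constraint is active.

If $\operatorname{tr}x\le n/(4K)$, then $\operatorname{tr}x^{-1}\ge4Kn$ while $\operatorname{tr}\hat s\le2Kn$, and (3.1) holds. Otherwise the power mean inequality gives $\alpha^q\ge cn$ and $c\le\omega\le C\alpha^q/n$. Choose a block with $\operatorname{tr}(P_bx^{q-1})\le2\ell\omega$, and set

$$\theta=C_2/\nu,\qquad\eta=2^{q+1}\theta\ell(\omega+\theta^{q-1})/\alpha^q.$$

Then $\eta\le C\theta^q\ell/n$ and $n\eta^2\le C\theta\ell\cdot\theta^{2q-1}\ell/n$. For $C_1$ large, it follows that $\eta\le1/2$ and $n\eta^2\le c_2\theta\ell/2$.

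By Lemma 2.2, the matrix $(1-\eta)x+\theta D_b$ is feasible. Global optimality, (2.3) and (2.5) give

$$0\le\eta\mu\alpha^q-c_2\theta\ell/2.$$

Hence $\mu(\omega+\theta^{q-1})\ge c$, and

$$\mu\omega\ge\frac{c\,\omega}{\omega+\theta^{q-1}}\ge c\nu^{q-1}.$$

This proves (3.1). If $\nu^{q-1}\ge C\varepsilon$, then also $\operatorname{tr}(x^{-1}-\Sigma)\ge cn\nu^{q-1}$. Lemma 2.3 with $M=I$ gives the bound on $J$. □

The F1-score is $2|\operatorname{supp}x\cap\operatorname{supp}\Omega|/(\|x\|_0+\|\Omega\|_0)$.

**Corollary 3.1** *Fix $A>0$. For all $0<\lambda\le A\varepsilon$ and $\alpha>0$, every solution has the following properties.*

(a) *$J/n\ge c_A$.*

(b) *If $\Omega\in\mathcal G_d$ and $\lambda\ge C_0\varepsilon$, then $\|x-\Omega\|\ge c_A\|\Omega\|$.*

(c) *If $\Omega\in\mathcal G_d$ is feasible, then $\|x\|_0\ge c_Anm/\log n$. The F1-score is then at most $C_Ar$, which tends to zero.*

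*Proof* Part (a) follows from Theorem 3.1.

(b) By (2.2),

$$\mu\operatorname{tr}x^q=-\langle\Sigma,h\rangle-\langle G+Z,x\rangle.$$

The support of $\Omega$ contributes at most $C_A\varepsilon\sqrt{nd}\,\|x\|$ to the last term. Off that support, $x_{ij}=h_{ij}$. There $(G+Z)_{ij}x_{ij}$ is nonnegative if $|x_{ij}|\le t_0\lambda$, and at least $-Ch_{ij}^2$ otherwise. So

$$\mu\operatorname{tr}x^q\le C\sqrt n\|h\|+C\|h\|^2+o(n).$$

On the other hand, (3.1) gives $\mu\operatorname{tr}x^q\ge\mu\omega\operatorname{tr}x\ge c_A(n/K-\sqrt n\|h\|)$. These two bounds force $\|h\|\ge c_A\sqrt n$.

(c) Put $a=\alpha n^{-1/q}\ge1/K$, $\theta=C_2Ka/\nu$ and $F_0=n-\log\det\Omega$. Let $D$ be the sum of $\lfloor\tau n/\ell\rfloor$ of the matrices $D_b$, with $\tau>0$ small. By Lemma 2.2, $(1-\eta)\Omega+\theta D$ is feasible for $\eta=C_A\tau$. Sparsity of $\Omega$ gives $F((1-\eta)\Omega)\le F_0+n\eta^2+o(n)$. Applying (2.5) to each block, with $\tau$ small in terms of $A$, we obtain $F(x)\le F_0-c_Aan$.

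Since $\|x\|\le a\sqrt n$, we also have

$$F(x)=F_0+B+\langle G,x\rangle+p(x)\ge F_0-C\varepsilon a\sqrt{n\|x\|_0}.$$

Comparing the two bounds proves (c). □

### 3.2 An upper bound

**Theorem 3.2** *Let $\Omega\in\mathcal G_d$, $C_0\varepsilon\le\lambda\le1/d$ and $\alpha^q=\operatorname{tr}\Omega^q+n\Delta$ with $\Delta\ge0$. Every solution satisfies*

$$J/n\le C\big(d\lambda^2+\nu^{2q-2}+\nu^{q-1}\Delta\big).$$

*Proof* From $F(x)\le F(\Omega)$ and $p(\Omega)\le Cnd\lambda^2$ we get

$$B+p(x)\le Cnd\lambda^2-\langle G,h\rangle.\tag{3.2}$$

Convexity of the constraint and feasibility of $\Omega$ give $\mu\langle x^{q-1},h\rangle\ge0$. Thus $J\le-\langle G+Z,h\rangle$ by (2.2). Off the support of $\Omega$ we have $Z_{ij}h_{ij}\ge0$. The restriction of $Z$ to that support has Frobenius norm at most $\lambda\sqrt{nd}$ and spectral norm at most $d\lambda\le1$. By Lemma 2.3,

$$J\le|\langle G,h\rangle|+C(nd\lambda^2+B).\tag{3.3}$$

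For $t\ge0$ we have $\|G\|_\infty t\le\frac12\lambda^2\rho(t/\lambda)+C\nu t^2$. For $t\le\lambda$ this follows from $\lambda\ge C_0\varepsilon$, and for $t>\lambda$ from the arithmetic–geometric mean inequality. Summing over all entries and using $p(h)\le p(x)+p(\Omega)$ gives

$$|\langle G,h\rangle|\le\tfrac12p(x)+Cnd\lambda^2+C\nu\|h\|^2.\tag{3.4}$$

It remains to bound $\|h\|^2$. Let $x_i$ be the eigenvalues of $x$, ordered like the $e_i$, so that $e_i\le Kx_i$. The function $\phi(t)=\min(t,K)^q$ is Lipschitz on $[0,\infty)$, and $\operatorname{tr}\phi(\Omega)=\operatorname{tr}\Omega^q$. The ordered spectra of $x$ and $\Omega$ differ by at most $\|h\|_*$ in $\ell_1$. Therefore

$$\sum_{x_i>2K}x_i^q\le2\sum_i\big(x_i^q-\phi(x_i)\big)\le2n\Delta+C\|h\|_*.$$

Take $T\ge2K^2$. Apply (2.4) when $e_i\le T$, and use $e_i^2\le T^{2-q}e_i^q$ when $e_i>T$. This gives

$$\|h\|^2\le K^2\sum_i(e_i-1)^2\le CTB+CT^{2-q}\big(n\Delta+\sqrt{nB}+B\big).$$

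Choose $T=\tau/\nu$ for a small constant $\tau$, which is allowed when $C_0$ is large. Then

$$\nu\|h\|^2\le C\tau B+C_\tau n\big(\nu^{q-1}\Delta+\nu^{2q-2}\big).$$

Substitute this into (3.4) and (3.2), and absorb the term $C\tau B$. Each of $B$, $p(x)$ and $|\langle G,h\rangle|$ is then at most $Cn(d\lambda^2+\nu^{2q-2}+\nu^{q-1}\Delta)$. Now apply (3.3). □

### 3.3 The exact rate

**Theorem 3.3** *Let $\nu_0=\max\{r,C_1\ell/n\}^{1/(2q-1)}$, which tends to zero.*

(a) *There is $\Omega\in\mathcal G_d$ such that, w.h.p., every solution for every $\lambda>0$ and every $\alpha>0$ satisfies $J/n\ge cr/\nu_0$.*

(b) *If $m^2\le n^{1-\kappa}$, this lower bound equals*

$$c\left(\frac{d\log n}{m}\right)^{\frac{2q-2}{2q-1}}.$$

*For every $\Omega\in\mathcal G_d$, the choice $\lambda=\varepsilon/\sqrt{\nu_0}$ and $\alpha^q=\operatorname{tr}\Omega^q$ gives, w.h.p., a loss of at most this order.*

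*Proof* Put $\lambda_0=\varepsilon/\sqrt{\nu_0}$. Then $\lambda_0/\varepsilon\to\infty$. Since $\nu_0\ge r^{1/3}$, we also have $(d\lambda_0)^2\le(d^5\varepsilon^4)^{1/3}\to0$.

(a) Let $M$ consist of $\lfloor n/(d+1)\rfloor$ all-ones diagonal blocks of order $d+1$, with zeros elsewhere. Take

$$\Omega=I+\beta M,\qquad\beta=t_0\lambda_0/2.$$

Then $\Omega\in\mathcal G_d$, and its off-diagonal support $\mathcal E$ has at least $nd/2$ entries.

Suppose first that $\lambda\le\lambda_0$. Then $\nu\ge\nu_0$, and $\nu_0^{q-1}/\varepsilon\to\infty$. Theorem 3.1 gives $J/n\ge c\nu_0^{2q-2}\ge cr/\nu_0$.

For $\lambda>\lambda_0$ there are two cases.

- At least a quarter of the entries in $\mathcal E$ have $|x_{ij}-\beta|\ge\beta/2$. Let $M'$ be the sign matrix of $h$ restricted to $\mathcal E$. Then $\langle M',h\rangle\ge c\beta nd$.
- Otherwise $0<x_{ij}<t_0\lambda$, and hence $Z_{ij}\ge\lambda/2$, on three quarters of $\mathcal E$. On the remaining entries $Z_{ij}\ge-\lambda$. Since $M\succeq0$, (2.2) gives
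$$\langle M,x^{-1}-\Sigma\rangle\ge\langle M,G+Z\rangle\ge\lambda|\mathcal E|/8-C\varepsilon nd\ge c\beta nd.$$

Both test matrices have Frobenius norm $O(\sqrt{nd})$ and spectral norm $O(d)$. In either case Lemma 2.3 gives $\beta nd\le C(\sqrt{ndJ}+dJ)$. As $d\beta\to0$, it follows that $J/n\ge cd\beta^2\ge cr/\nu_0$.

(b) Now $\ell/n\le4/m=o(r)$, so $\nu_0^{2q-1}=r$ for large $n$. Apply Theorem 3.2 with $\Delta=0$, noting that $d\lambda_0^2=\nu_0^{2q-2}=r/\nu_0$. □

*Remark 3.1* Zhang and Yang also formulate their model by adding a positive multiple of $\|x\|$ to the objective. With the regularizer $p$, any global minimizer $x$ of that problem solves (1.2) with $q=2$ and $\alpha=\|x\|$. The lower bounds therefore apply to that formulation too.

## 4 Comparison with neighbouring models

The failure in Corollary 3.1 involves the regularizer, the ball and the missing entries. Changing any one of them restores consistency. The first two changes need only standard arguments (cf. Rothman et al. 2008; Loh and Wainwright 2015), which we include so that all models are compared in the same loss.

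**Proposition 4.1** *Let $\Omega\in\mathcal G_d$ and $\lambda=C_0\varepsilon$. W.h.p., $J/n\le Cr$ for*

(a) *the solution of (1.1), for any $\alpha\ge\|\Omega\|$;*

(b) *every global minimizer of $F$ over $\{x\succ0:\|x\|_{\rm op}\le K\}$.*

*Proof* In both cases the first-order condition, tested at the feasible point $\Omega$, gives $J\le-\langle G+Z,h\rangle$.

In (a), $Z\in\lambda\partial\|x\|_{1,\rm off}$ and $\lambda\ge\|G\|_\infty$. The entries off the support of $\Omega$ thus contribute nonpositively. Lemma 2.3 gives $J\le C\lambda\sqrt{ndJ}+Cd\lambda J$, and $d\lambda\to0$.

In (b), inequalities (3.2)–(3.4) remain valid. Since $e_i\le K^2$, (2.4) gives $\|h\|^2\le CB$. The term $C\nu\|h\|^2$ is absorbed because $\nu=C_0^{-2}$. □

**Proposition 4.2** *Let $\pi=1$, $q=2$, $\Omega\in\mathcal G_d$, $\lambda=C_0\varepsilon$ and $\|\Omega\|\le\alpha\le K\sqrt n$. W.h.p., every solution of (1.2) satisfies $J/n\le C\sqrt r$.*

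*Proof* See Appendix 6.2. □

## 5 Conclusion

A Frobenius ball makes the SCAD and MCP models solvable under missing data, but their global solutions are inconsistent at the usual tuning. Even the best tuning leaves their worst-case rate slower than that of the $\ell_1$ model. A Schatten ball of any finite integer order loses a power of the rate, while the spectral ball does not.

The results concern global solutions, so a well-initialized local method may still be accurate. They are asymptotic, with constants that depend on the missing rate. For $n$ between $m^{1+c}$ and $m^2$, Theorem 3.3(a) proves suboptimality, but we have not determined the exact rate.

## Appendix

### 6.1 Proof of Proposition 2.1

We use two consequences of known matrix inequalities. The first is due to Rudelson (1999).

**Lemma 6.1** *For independent square-integrable random vectors $z_1,\dots,z_k$ in a Hilbert space, with $k\ge2$,*

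$$\Big(\mathbb E\Big\|\sum z_i\otimes z_i\Big\|_{\rm op}\Big)^{1/2}\le\Big\|\sum\mathbb E\,z_i\otimes z_i\Big\|_{\rm op}^{1/2}+C\Big(\log k\ \mathbb E\max_i\|z_i\|^2\Big)^{1/2}.$$

*Proof* For symmetric matrices $H_i$ of order at most $k$ and independent random signs, $\mathbb E\|\sum\pm H_i\|_{\rm op}\le C\sqrt{\log k}\,\|\sum H_i^2\|_{\rm op}^{1/2}$ (Tropp 2016, Theorem 4.1). Symmetrize, and apply this bound conditionally on the span of the $z_i$. If $Y$ is the left side of the claim, we obtain

$$Y^2\le\Big\|\sum\mathbb E\,z_i\otimes z_i\Big\|_{\rm op}+CY\big(\log k\ \mathbb E\max_i\|z_i\|^2\big)^{1/2}.$$

Solve this quadratic inequality for $Y$. □

The second concerns sparsification by random rounding (cf. Achlioptas and McSherry 2007).

**Lemma 6.2** *Fix $\tau\in(0,1]$. Let $y$ be symmetric of order at most $n$, and let $0<g\le\varepsilon$. Round the entries on and above the diagonal, independently and without bias, to adjacent points of $g\mathbb Z$. Call the symmetric result $y+N$, and put $w_i=\sum_j\min(g|y_{ij}|,g^2)$. Then*

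$$\sum_j\mathbb EN_{ij}^2\le w_i,\qquad\mathbb E\|y+N\|_0=g^{-2}\sum_iw_i.$$

*For large $n$, with probability at least $1-n^{-10}$, we have $\pm N\preceq\Lambda:=\tau I+C\tau^{-1}\operatorname{Diag}(w)$, where $C$ is absolute.*

*Proof* The first two claims follow entry by entry. Let $X$ be symmetric of order at most $n$, with independent centred entries bounded by $\sigma_*$ and row sums of variances at most $\sigma^2$. Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) show that, with $C'$ absolute,

$$\mathbb P(\|X\|_{\rm op}\ge C'\sigma+t)\le n\exp\big(-t^2/(C'\sigma_*^2)\big).$$

For $X=\Lambda^{-1/2}N\Lambda^{-1/2}$ we may take $\sigma^2=1/C$ and $\sigma_*=\varepsilon/\tau$. Choose $C$ large and $t=1/2$, and use $\varepsilon^2\log n\to0$. □

We now construct the matrices $D_b$. Step 1 bounds a kernel matrix through its integral operator, in the manner of Kaushik et al. (2025) and Fernandez and Zhu (2026).

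**Step 1: a dense matrix for independent variables.** Put $\ell'=\ell/2$. Let $v_1,\dots,v_{\ell'},v'_1,\dots,v'_{\ell'}\in\mathbb R^m$ have i.i.d. entries distributed as $\delta\zeta/\sqrt\pi$, where $\delta$ is Bernoulli($\pi$) and $\zeta$ is an independent standard normal variable. This law is symmetric and sub-Gaussian with variance one. Let $\Gamma'$ be the Gram matrix of these $\ell$ vectors divided by $m$. W.h.p. all its diagonal entries are $1+O(\varepsilon)$. Define

$$t^2=\frac{\kappa^2\log n}{32},\qquad H(v,v')=\frac{\langle v,v'\rangle}{\sqrt m},\qquad f=\sinh(tH),\qquad\gamma=\frac{te^{t^2/2}}{\sqrt m}.$$

Since $t^4=o(m)$, Taylor expansion in each coordinate gives

$$\mathbb Ee^{zH}=(1+o(1))e^{z^2/2}\quad(|z|\le Ct),\qquad\mathbb E[Hf]=(1+o(1))te^{t^2/2}.\tag{6.1}$$

Let $\mathcal T$ be the integral operator with kernel $f$ on $L^2$ of the law of $v$. In one coordinate, the kernel $e^{tuu'/\sqrt m}$ splits into a cosh part acting on even functions and a sinh part acting on odd functions. Their Hilbert–Schmidt norms are $1+t^2/(2m)+O(t^4/m^2)$ and $(1+o(1))t/\sqrt m$, respectively. The operator $\mathcal T$ is the orthogonal direct sum of the $m$-fold tensor products that contain an odd number of sinh parts. Hence

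$$\|\mathcal T\|_{\rm op}\le(1+o(1))\gamma.$$

Put $a=4/\kappa$ and $V=(\ell'\,\mathbb E|f|^{2a})^{1/a}$. By (6.1), $V\le Cn^{1/a}e^{2at^2}=Cn^{\kappa/2}$. Bounding a maximum by a sum of $a$-th powers and using Jensen's inequality, we get

$$\mathbb E\max_j\|f(\cdot,v_j')\|_{L^2}^2\le V,\qquad\mathbb E\max_i\sum_jf(v_i,v_j')^2\le\ell'V.$$

Let $R$ be the Gram matrix of the functions $f(\cdot,v'_j)$. Their second moment operator is $\mathcal T^2$, so Lemma 6.1 gives

$$(\mathbb E\|R\|_{\rm op})^{1/2}\le\sqrt{\ell'}\,\|\mathcal T\|_{\rm op}+C\sqrt{V\log n}.$$

Given the $v'_j$, the rows of $(f(v_i,v'_j))$ are independent with second moment matrix $R$. Set $W=(f(v_i,v'_j))/(\ell'\gamma)$. A second, conditional application of Lemma 6.1 yields

$$(\mathbb E\|W\|_{\rm op}^2)^{1/2}\le1+o(1)+C\sqrt{mV\log n/\ell'}=1+o(1).\tag{6.2}$$

Consider the averages of $\cosh(tH)$ and of $Hf$ over the pairs $(v_i,v'_j)$. Terms with no common vector are independent, so both averages have variance at most $Ce^{8t^2}/\ell'=o(1)$. Writing $\Gamma'_{12}$ for the off-diagonal block of $\Gamma'$, we conclude from (6.1) that

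$$\|W\|_1\le C\ell/\varepsilon\ \text{ w.h.p.},\qquad\langle W,\Gamma'_{12}\rangle=(1+o_P(1))\ell'.$$

Since $\|\Gamma'_{12}\|_*\le\frac12\operatorname{tr}\Gamma'$, this implies $\|W\|_{\rm op}\ge1-o_P(1)$. Together with (6.2), it shows that $\|W\|_{\rm op}\to1$ in probability. Thus the matrix

$$D'=\begin{pmatrix}\|W\|_{\rm op}I&-W\\-W^T&\|W\|_{\rm op}I\end{pmatrix}$$

has diagonal entries $1+o_P(1)$ and satisfies $\langle\Gamma',D'\rangle=o_P(\ell)$. W.h.p. it also satisfies $0\preceq D'\preceq3I$ and $\|D'\|_1\le C\ell/\varepsilon$.

**Step 2: removing heavy rows.** Let $\eta=(1-\pi)/10$. By zeroing at most $\eta\ell$ rows and the corresponding columns, we obtain $D''=QD'Q$ in which every row has $\ell_1$ norm at most $C/\varepsilon$. Here $Q$ is a coordinate projection. W.h.p.,

$$\langle\Gamma',D''\rangle^{1/2}=\|D'^{1/2}Q\Gamma'^{1/2}\|\le\langle\Gamma',D'\rangle^{1/2}+\sqrt3\,\|(I-Q)\Gamma'^{1/2}\|\le2\sqrt{\eta\ell}.$$

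Put $s'=\pi^{-1}(\Gamma'-(1-\pi)I)$. Since $\operatorname{tr}D''\ge(1-\eta-o_P(1))\ell$, w.h.p.

$$\langle s',D''\rangle\le-(1-\pi)\ell/3.\tag{6.3}$$

This is the step that uses $\pi<1$.

**Step 3: dependent variables.** The IPW estimator is equivariant under rescaling of the variables. At the cost of changing constants, we may therefore assume $\Sigma_{ii}=1$. Choose $\lfloor n/\ell\rfloor$ disjoint sets of size $\ell$ uniformly at random, independently of the data. For one such set, with covariance submatrix $\Sigma_b$,

$$\mathbb E\|\Sigma_b-I\|^2\le(\ell/n)^2\|\Sigma\|^2=o(\ell).$$

On this set write $\xi_k=\Sigma_b^{1/2}\zeta_k$ with $\zeta_k$ standard normal. Apply Steps 1 and 2 to the variables $\delta_{ki}\zeta_{ki}/\sqrt\pi$. Let $\sigma_i^2=\operatorname{Var}(\xi_{ki}-\zeta_{ki})$, so that

$$\sum_i\sigma_i^2=\|\Sigma_b^{1/2}-I\|^2\le\|\Sigma_b-I\|^2.$$

For $i\ne j$, the quantity $(\Gamma_{ij}-\Gamma'_{ij})/\pi$ is an average of i.i.d. variables with mean $\Sigma_{ij}$ and subexponential norm at most $C(\sigma_i+\sigma_j)$. Bernstein's inequality and Lemma 2.4 give, w.h.p.,

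$$|\hat s_{ij}-s'_{ij}|\le C\big(|\Sigma_{ij}|+\varepsilon(\sigma_i+\sigma_j)+\varepsilon^2\big),\qquad|\hat s_{ii}-s'_{ii}|\le C\varepsilon.$$

The row bounds on $D''$, together with $\|D''\|\le3\sqrt\ell$, now yield

$$|\langle\hat s-s',D''\rangle|\le C\sqrt\ell\,\|\Sigma_b-I\|+C\sum_i\sigma_i+C\varepsilon\ell=o_P(\ell).$$

By (6.3), $\langle\hat s,D''\rangle\le-(1-\pi)\ell/4$ w.h.p.

**Step 4: sparsification.** Condition on the data and the blocks. Apply Lemma 6.2 to $D''$ with $g=\tau^2\varepsilon$, so that $w_i\le C\tau^2$. The variable $\langle\hat s,N\rangle$ is centred with variance $O(\ell)$. By Lemma 6.2 and the inequalities of Markov and Chebyshev, some realization satisfies

$$\|N\|_{\rm op}\le C\tau,\qquad\|D''+N\|_0\le\frac{C\ell}{\tau^2\varepsilon^2},\qquad|\langle\hat s,N\rangle|\le C\sqrt\ell.$$

For a small constant $\tau$, the matrix $\frac14(D''+N+C\tau P_b)$ has all the required properties.

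Each block succeeds with probability $1-o(1)$. By Markov's inequality, w.h.p. at least $n/(2\ell)$ blocks succeed. □

### 6.2 Proof of Proposition 4.2

We use the likelihood union bound of Barron and Cover (1991), combined with random rounding as in Chatterjee and Barron (2014). A diagonal correction keeps the rounded matrix in the domain of the bound.

Let $\psi(t)=t-2\log(1+t/2)$ for $t\ge-3/2$, continued to the left by its tangent. Its derivative is bounded and Lipschitz. Define

$$\Psi(y)=\operatorname{tr}\psi(\Sigma^{1/2}y\Sigma^{1/2}),\qquad G'=\tfrac m{m-1}\hat s-\Sigma.$$

The matrix $m\hat s$ is Wishart with $m-1$ degrees of freedom. Hence, for $y\succeq-\frac32\Omega$,

$$\mathbb E\exp\big(-\tfrac{m-1}4\langle G',y\rangle\big)=\exp\big(\tfrac{m-1}4\Psi(y)\big).$$

At most $n^{Ck}$ matrices have $k$ nonzero entries, all lying in $\varepsilon\mathbb Z\cap[-n^2,n^2]$. By Markov's inequality and a union bound, w.h.p. every such symmetric $y\succeq-\frac32\Omega$, for every $k$, satisfies

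$$-\langle G',y\rangle\le\Psi(y)+C\varepsilon^2\|y\|_0.\tag{6.4}$$

Let $x$ be a solution, so that $\|h\|\le2K\sqrt n$. Apply Lemma 6.2 to $h$ with $g=\varepsilon$ and $\tau=1/(4K)$. Let $\Lambda'$ be the matrix $C\tau^{-1}\operatorname{Diag}(w)$ rounded down to the grid. With probability at least $1-n^{-10}$ over the rounding,

$$y=h+N+\Lambda'\succeq-\Omega-(\tau+\varepsilon)I\succeq-\tfrac32\Omega.$$

The function $\Psi$ is Lipschitz in nuclear norm, and its gradient is Lipschitz in Frobenius norm. Since $N$ is centred,

$$\mathbb E\Psi(y)\le\Psi(h)+C\operatorname{tr}\Lambda'+C\,\mathbb E\|N\|^2\le\Psi(h)+C\sum_iw_i.$$

Average (6.4) over the rounding. Both sides are always $O(n^3)$, so the exceptional roundings are negligible. We obtain

$$-\langle G',h\rangle\le\Psi(h)+C\sum_iw_i+Cn\varepsilon^2.$$

Now $\Psi(h)\le B$, because $(1+t/2)^2\ge1+t$. Also $\sum_iw_i\le C(\varepsilon/\lambda)p(h)+n\varepsilon^2$ and $G=\frac{m-1}mG'-\Sigma/m$. For large $C_0$ it follows that

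$$-\langle G,h\rangle\le B+\tfrac12p(h)+Cn\varepsilon^2.$$

Combined with (3.2), this gives $p(x)\le Cnr$, and hence $p(h)\le Cnr$. At most $Cp(h)/\lambda^2$ off-diagonal entries of $h$ exceed $\lambda$ in absolute value. Treating the small, large and diagonal entries separately,

$$|\langle G,h\rangle|\le Cp(h)+C\sqrt{p(h)}\,\|h\|+C\varepsilon\sqrt n\,\|h\|\le Cn\sqrt r.$$

Inequalities (3.2) and (3.3) now give $J\le Cn\sqrt r$. □
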